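\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Local Policies for Discounted TSP:\\
A Short Proof of the Randomized DFS Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that combines separately learned options to collect $n$ rewards in a
deterministic environment faces a Reward Discounted Traveling Salesman Problem.
Zahavy, Hasidim, Kaplan and Mansour showed that a local policy, which mixes
Nearest Neighbor with a randomized depth first search, earns an
$\Omega(n^{-2/3}/\log^2 n)$ fraction of the optimum, and an
$\Omega(n^{-1/2}/\log^2 n)$ fraction when the optimum is $\Omega(n)$. We give a
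short proof of this theorem whose main step is summing one geometric series. For
the same policy, it reduces the factors $\log^2 n$ to $\log^{2/3} n$ and $\log n$,
respectively. The argument also covers their two other stochastic policies.
\end{abstract}

\section{Introduction}

A courier may know the best route to every address in town and still have to decide
which parcel to deliver next. Hierarchical Reinforcement Learning separates these
two kinds of decisions. In the options framework \citep{sutton}, an option pursues
a single subgoal, and a higher level policy chooses which option to run.

When the dynamics are deterministic and each subgoal is a reward that can be
collected once, the higher level policy only has to order the rewards. Finding the
best order is the Reward Discounted Traveling Salesman Problem (RD-TSP) of
\citet{blum}. \citet{zahavy18,zahavy20} asked how well this can be done by a
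\textbf{local policy}, which sees the values of the options only at the states it
visits. They showed that the Nearest Neighbor (NN) rule earns a $1/n$ fraction of
the optimal value $\OPT$, and that no deterministic local policy guarantees more
than $O(1/n)$. Their main theorem says that randomization gains a polynomial
factor: a mixture of NN with a Randomized Depth First Search (RDFS) earns an
$\Omega(n^{-2/3}/\log^2 n)$ fraction of $\OPT$ on every instance, and an
$\Omega(n^{-1/2}/\log^2 n)$ fraction if $\OPT=\Omega(n)$
\citep[Theorem~5]{zahavy18}.

Their proof starts with optimal tours whose value is concentrated on one short
segment holding a constant fraction of the rewards. It deletes the long edges of
the graph and treats two cases, according to whether most of these rewards lie in
large or in small connected components. The second case uses Jensen's inequality.
The result is then extended to segments holding fewer rewards, and finally to
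arbitrary tours, by choosing the best of $\log n$ segments.

\textbf{Our results:} We prove this theorem directly, with explicit constants and
smaller logarithmic factors (Theorem~\ref{thm:rdfs}). The idea is to list the
components in the order in which the optimal tour first enters them. Each entry
costs a long edge, so the value per reward is bounded by a geometric sequence. For
a suitable threshold, the small components are therefore worth at most $\OPT/2$ in
total and can be ignored. This handles the whole tour at once, and removes the
segments, the two extensions and the Jensen case. The proof uses no earlier result.

As by-products, we recover the guarantee of \citet{zahavy18} for NN with a random
first step (Theorem~\ref{thm:rnn}), and remove the logarithm from their guarantee
for NN with a Random Ascent (Theorem~\ref{thm:ra}).

\section{Problem formulation}

We work with the graph problem, and refer to \citet{zahavy18} for its derivation
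from reward decomposition.

\begin{definition}[RD-TSP]
An instance consists of a connected undirected graph with shortest path distance
$d$, a start node $s_0$, a set of $n\ge2$ reward nodes, and a discount factor
$\gamma\in(0,1)$. A tour starts at $s_0$ and visits the rewards in some order,
moving at unit speed. If it collects reward $v$ at time $t(v)$, its value is
$\sum_v\gamma^{t(v)}$. The largest value of a tour is $\OPT$.
\end{definition}

We measure lengths in units of $x=\log_{1/\gamma}2$, so from now on
\textbf{a reward collected at time $t$ is worth $2^{-t}$}. In formulas, the name of
a policy stands for its expected value.

For $\theta>0$, let $G_\theta$ be the graph on the $n$ rewards in which $u$ and $v$
are adjacent if $d(u,v)<\theta$. Rewards in different Connected Components (CCs) of
$G_\theta$ are at distance at least $\theta$.

\section{Local heuristics}

A policy is local if it chooses its next option, possibly at random, using only its
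history and the distances from its current node to the rewards. The three
stochastic policies below are those of \citet{zahavy18}, unchanged. The proofs of
the two by-products are in the appendix, and are not needed for the main theorem.

\subsection{NN performance}

NN always moves to a closest uncollected reward. Let $d_0$ be the distance from
$s_0$ to the closest reward, and define
\[
\rho=\OPT\,/\,2^{-d_0}.
\]
No reward is ever worth more than $2^{-d_0}\le1$, so $\OPT\le\rho\le n$. The first
step of NN already earns $2^{-d_0}=\OPT/\rho$. Hence every policy $\mathrm{ALG}$
that runs NN from $s_0$ with probability $1/2$ satisfies
\begin{equation}\label{eq:nn}
\frac{\mathrm{ALG}}{\OPT}\ge\frac1{2\rho}.
\end{equation}

Such a policy needs help only when $\rho$ is large. The simplest example is R-NN,
which with probability $1/2$ runs NN from $s_0$, and otherwise moves to a uniformly
random reward and runs NN from there.

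\begin{theorem}[R-NN Performance]\label{thm:rnn}
On every RD-TSP instance,
$\dfrac{\textup{R-NN}}{\OPT}\ge\dfrac{\log_2 n}{64n}$.
\end{theorem}

\subsection{NN with Randomized DFS (RDFS)}

NN-RDFS (Algorithm~\ref{alg:rdfs}) follows its random first step with a depth first
search over short edges. We write $L$ for $\log_2 n$, rounded to an integer in
either direction. The search may examine neighbors in any order. We charge it for
backtracking; by the triangle inequality, shortcuts can only increase its value.

\begin{algorithm}[ht]
\caption{NN-RDFS \citep{zahavy18}, with lengths in units of $x$}
\label{alg:rdfs}
\begin{algorithmic}
\IF{a fair coin shows heads}
  \STATE Move to a uniformly random reward $s_1$
  \STATE Independently, draw $n'$ uniformly from $\{n/2,\,n/4,\,\dots,\,n/2^L\}$
  \STATE Traverse the CC of $s_1$ in $G_\theta$ by DFS, where $\theta=1/\sqrt{n'}$
\ENDIF
\STATE Collect the remaining rewards by NN
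\end{algorithmic}
\end{algorithm}

\begin{theorem}[NN-RDFS Performance]\label{thm:rdfs}
On every RD-TSP instance,
\[
\frac{\textup{NN-RDFS}}{\OPT}\ge
\frac1{48}\max\left\{\frac{\sqrt{\OPT}}{nL},\ \frac1{(nL)^{2/3}}\right\}.
\]
In particular, the ratio is $\Omega(n^{-1/2}/\log n)$ if $\OPT=\Omega(n)$, and it
is $\Omega(n^{-2/3}/\log^{2/3}n)$ in general.
\end{theorem}

The analysis has two parts. A lemma shows that a policy with a random first step
only needs to do well in large CCs. We then check that RDFS does so for one of its
$L$ thresholds.

\begin{lemma}[Random Start]\label{lem:start}
Let $0<\theta\le1$ and $k>0$ be real numbers with $k/\theta\le\rho/4$. Call a CC of
$G_\theta$ \emph{large} if it has at least $k$ rewards, and \emph{small} otherwise.
Suppose that a policy first moves to a uniformly random reward $s_1$ and, whenever
$s_1$ is in a large CC, collects at least $k$ rewards (counting $s_1$) by time
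$d(s_0,s_1)+2$. Then its expected value is at least $\frac{k}{8n}\OPT$.
\end{lemma}

\begin{proof}
Fix an optimal tour, and let $t(v)$ be the time at which it collects $v$. Number
the CCs $C_0,C_1,\dots$ in the order in which this tour first collects a reward
from them. These first rewards are at distance at least $\theta$ from each other,
so $t(v)\ge d_0+j\theta$ for all $v\in C_j$. The contribution of the small CCs to
$\OPT$ is therefore at most
\[
k\sum_{j\ge0}2^{-d_0-j\theta}
=\frac{k}{1-2^{-\theta}}\cdot\frac{\OPT}{\rho}
\le\frac{2k}{\theta}\cdot\frac{\OPT}{\rho}
\le\frac{\OPT}{2},
\]
where we used $2^{-\theta}\le1-\theta/2$, which holds on $[0,1]$ by convexity.

Let $B$ be the union of the large CCs. If $s_1=v\in B$, then the policy collects at
least $k$ rewards by time $d(s_0,v)+2\le t(v)+2$. Each $v$ is chosen with
probability $1/n$, so the expected value is at least
\[
\frac1n\sum_{v\in B}k\,2^{-t(v)-2}\ge\frac{k}{4n}\cdot\frac{\OPT}{2}.\qedhere
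\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rdfs}]
\textbf{Step 1.} We show that
\begin{equation}\label{eq:rdfs}
\frac{\text{NN-RDFS}}{\OPT}\ge\frac{\sqrt\rho}{48\,nL}.
\end{equation}
If $\rho<8$, this follows from \eqref{eq:nn}, since $1/16>\sqrt8/48$. If
$\rho\ge8$, the possible values of $n'$ go down by halving from $n/2>\rho/4$ to
$n/2^L<2\le\rho/4$, so one of them satisfies $\rho/8<n'\le\rho/4$. The policy runs
RDFS with this value with probability $1/(2L)$. Put $k=\sqrt{n'}$, so that
$\theta=1/k<1$ and $k/\theta=n'\le\rho/4$.

Suppose that $s_1$ is in a large CC. To collect its first $\lceil k\rceil$ rewards,
the DFS uses $\lceil k\rceil-1<k$ tree edges, each at most twice, which takes time
at most $2k\theta=2$. So Lemma~\ref{lem:start} applies, and
$\text{NN-RDFS}\ge\frac1{2L}\cdot\frac{k}{8n}\OPT$. As $k>\sqrt\rho/3$, this proves
\eqref{eq:rdfs}.

\textbf{Step 2.} The first bound of the theorem follows from \eqref{eq:rdfs} and
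$\rho\ge\OPT$. The second follows from \eqref{eq:nn} if $\rho\le(nL)^{2/3}$, and
from \eqref{eq:rdfs} otherwise.
\end{proof}

The remaining logarithm comes from drawing the threshold, and for the general bound
this draw can be avoided. Consider the variant that always uses $\theta=n^{-1/3}$,
and put $k=n^{1/3}$. If $\rho\ge4n^{2/3}$, then Lemma~\ref{lem:start} applies as in
Step~1; otherwise we use \eqref{eq:nn}. In both cases the variant earns at least
$\OPT/(16n^{2/3})$.

\subsection{NN with a Random Ascent (RA)}

RA moves to a uniformly random reward $s_1$ and then collects the other rewards in
nondecreasing order of their distance from $s_1$. NN-RA runs NN or RA, each with
probability $1/2$. Lemma~\ref{lem:start} with $\theta=1/k^2$ gives the following
bounds, which improve on Theorem~6 of \citet{zahavy18} by a factor of $\log n$.

\begin{theorem}[NN-RA Performance]\label{thm:ra}
On every RD-TSP instance,
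\[
\frac{\textup{NN-RA}}{\OPT}\ge
\frac1{26}\max\left\{\frac{\OPT^{1/3}}{n},\ \frac1{n^{3/4}}\right\}.
\]
In particular, the ratio is $\Omega(n^{-2/3})$ if $\OPT=\Omega(n)$.
\end{theorem}

\section{Related work}

\textbf{Guarantees for local policies} are due to \citet{zahavy18}. The conference
version of that work \citep{zahavy20} reports the same polynomial rates for
NN-RDFS, and we know of no later analysis. Several ingredients of our proof are
theirs: the CCs of $G_\theta$, the distinction between large and small CCs, the
estimates of how fast each policy collects rewards from a start in a large CC, and
the final balance against the first step of NN. They also use the fact that moving
between CCs takes time at least $\theta$, in order to count the CCs met by one
segment of the optimal tour. What we add is the discounted form of this count over
the entire tour, together with a choice of threshold, in terms of $\rho$, that lets
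us discard the small CCs. The NN rule for selecting options is older
\citep{humphrys,barreto}, and walking each tree edge twice is a classical device
for the TSP \citep[see][]{rosenkrantz}.

\textbf{Planning with full information} gives much better ratios. \citet{blum}
found the first constant factor approximation for RD-TSP, and \citet{farbstein}
improved the constant to about $0.19$. The rescaling to $\gamma=1/2$, and the
comparison of a reward's collection time with its distance from the start, already
appear in \citet{blum}. These algorithms take the whole graph as input, so they are
not local.

\section{Conclusions}

The guarantee for NN-RDFS follows from one observation: a discounted tour cannot
earn much from small components, because it pays for each one it enters. The same
observation handles R-NN and NN-RA. The three policies differ in the threshold at
which they are sure to collect $k$ rewards in constant time, which is $2^{-k}$ for
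NN, $1/k^2$ for RA and $1/k$ for DFS. Our argument does not close the gap between
the ratio $n^{-2/3}$ and the $O(n^{-1/2})$ limit that \citet{zahavy18} proved for
all stochastic local policies.

\appendix

\section{NN-RA}

Suppose that the CC of $s_1$ in $G_\theta$ has at least $k$ rewards, and let $j$ be
an integer with $0\le j<k$. Then $s_1$ belongs to a connected set of $j+1$ rewards,
and so
\begin{equation}\label{eq:ball}
\text{at least $j+1$ rewards, counting $s_1$, are within distance $j\theta$ of $s_1$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ra}]
\textbf{Step 1.} We show that $\text{NN-RA}/\OPT\ge\rho^{1/3}/(26n)$. If $\rho<4$,
this follows from \eqref{eq:nn}. Otherwise put $k=(\rho/4)^{1/3}$ and
$\theta=1/k^2\le1$, so that $k/\theta=\rho/4$. Suppose that $s_1$ is in a large CC,
and let $u_0=s_1,u_1,\dots$ be the order of RA. For $j<k$, \eqref{eq:ball} gives
$d(s_1,u_j)\le j\theta$. By the triangle inequality, RA gets from $s_1$ to $u_j$ in
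time at most $\sum_{i=1}^j(2i-1)\theta=j^2\theta<1$. So Lemma~\ref{lem:start}
applies, and the ratio is at least $k/(16n)\ge\rho^{1/3}/(26n)$.

\textbf{Step 2.} The first bound follows from Step~1 and $\rho\ge\OPT$. The second
follows from \eqref{eq:nn} if $\rho\le n^{3/4}$, and from Step~1 otherwise.
\end{proof}

\section{R-NN}

\begin{proof}[Proof of Theorem~\ref{thm:rnn}]
If $\rho<4\sqrt n$, then \eqref{eq:nn} gives a ratio of at least
$1/(8\sqrt n)\ge\log_2 n/(64n)$. Otherwise put $k=\frac14\log_2 n$ and
$\theta=2^{-k}$, so that $k/\theta\le4^k=\sqrt n\le\rho/4$.

Suppose that $s_1$ is in a large CC, and let $D_j$ be the total length of the first
$j$ steps of NN from $s_1$, with $D_0=0$. Let $1\le j<k$. Before step $j$ only $j$
rewards have been collected, so by \eqref{eq:ball} some uncollected reward is within
$j\theta$ of $s_1$, and hence within $D_{j-1}+j\theta$ of the agent. Thus
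$D_j\le2D_{j-1}+j\theta$, and by induction $D_j\le(2^{j+1}-j-2)\theta<2$. So
Lemma~\ref{lem:start} applies, and the ratio is at least
$k/(16n)=\log_2 n/(64n)$.
\end{proof}

\end{document}
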